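# Quantifying the Cost of Learning Risk in Estimates of Disparate Impact: Five Minimax Regimes under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of lending, hiring, and policing often ask whether equally risky people from different groups receive the same decisions. Jung et al. (2018) formalize this question with a non-parametric risk-adjusted disparity, which they approximate by a linear regression coefficient. Both quantities depend on a risk function that must be learned from outcomes. Here we determine how accurately each can be estimated. We consider two groups, $d\ge2$ covariates, no omitted variables, and a smooth, positive joint density of covariates, groups, and decisions. Risk has Hölder smoothness $s>1$, has slope bounded away from zero in one covariate, and is known near the boundary of the covariate space. In this model, the minimax error for the non-parametric disparity is $n^{-\gamma+o(1)}$, where

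$$\gamma=\min\left\{\frac12,\ \frac{4s}{4s+d},\ \frac{4(s-1)}{4s+1},\ \frac{6(s-1)}{4s+d},\ \frac{2s(s-1)}{2s+d}\right\}.$$

Each term is the unique minimum for some $s$ and $d$. The lower bound holds even when the decision policy is known and ignores group membership. For the linear coefficient, only the first two terms appear. As a result, the linear approximation can be dropped without lowering the exponent, in every dimension, exactly when $s\ge3$.

## 1 Introduction

A gap in decision rates between two groups need not reflect discrimination. A lender may approve one group's applications less often because its members default more often. Adjusting for every recorded covariate does not settle the matter either, since a policy can harm a group through covariates that have no bearing on its goal. Ayres (2005) calls the resulting distortion included-variable bias.

Jung, Corbett-Davies, Gaebler, Shroff, and Goel (2018) respond by adjusting for risk alone. Their target is the average difference in decision rates between equally risky members of two groups. To estimate it, they learn risk from observed outcomes and regress decisions linearly on group and estimated risk. They then bound how far errors in risk can move the group coefficient. They note that more flexible decision models are easy to fit, but that the effect of errors in risk is then harder to assess.

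This raises the question of how well any procedure can recover the non-parametric target. Adjusting for a learned score is an instance of estimation with a generated regressor. For such problems, Hahn and Ridder (2013) derive influence functions, Mammen et al. (2012, 2016) analyze plug-in estimators, and Escanciano and Pérez-Izquierdo (2023) construct debiased ones. These results give sufficient conditions for particular methods to succeed, but do not say what accuracy is possible when those conditions fail. Wu et al. (2026), who study the related problem of estimating a regression curve with an estimated covariate, leave minimax lower bounds to future work.

Here we find the minimax exponent for the risk-adjusted disparity in a model that favors the analyst. Nothing is omitted, overlap is strict, and everything except risk is infinitely smooth. Risk itself has $s>1$ derivatives, increases in one covariate, and is known near the boundary. Even so, five different obstacles limit accuracy, and we construct an estimator showing that they determine the exponent. For example, with eight covariates and $s=2$, the linear coefficient can be estimated with error $n^{-1/2+o(1)}$, while the best possible error for the disparity it approximates is $n^{-1/3+o(1)}$.

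## 2 Two Measures of Disparate Impact

We first define the two estimands and the model. We then give an example that underlies all of our lower bounds.

### 2.1 The estimands

Each individual has covariates $X\in[0,1]^d$, a group $C\in\{0,1\}$, a decision $A\in\{0,1\}$, and an outcome $W\in\{0,1\}$ that is revealed only if $A=1$. In policing, $A$ might indicate a search and $W$ possession of a weapon. The analyst sees $n$ independent copies of $(X,C,A,AW)$. Risk is $R=r(X)=\Pr(W=1\mid X)$.

Following Jung et al., the risk-adjusted disparity is

$$\theta=\mathbb E\big[\Pr(A=1\mid C=1,R)-\Pr(A=1\mid C=0,R)\big].$$

Its linear approximation $\beta$ is the coefficient on $C$ in the population least squares regression of $A$ on $(1,C,R)$.

Fix $d\ge2$ and $s>1$, and put $\alpha=s-1$. Write $x=(u,y)$, where $u=x_1$, and let $Q=[\frac14,\frac34]^d$. The $C^s$ norm bounds all derivatives of order less than $s$, along with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. Our model has three conditions.

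1. **No omitted variables.** Given $(X,C,A)$, the outcome $W$ is Bernoulli with mean $r(X)$.
2. **Regular risk.** We have $r(x)=u+\rho(x)$, where $\rho$ is supported in $Q$, $\|\rho\|_{C^s(\mathbb R^d)}\le L$, and $\partial_ur\ge\frac12$. We call this class $\mathcal R$.
3. **Smooth design.** The joint density $w_{ja}(x)$ of $(X,C,A)$ at $(x,j,a)$ is at least $w_{\min}$, and its derivatives of each order $k\ge0$ are bounded by $L_k$. We call this class $\mathcal W$.

The constants $L>0$, $w_{\min}\in(0,\frac1{16}]$, and $L_k\ge1$ are fixed. Both $r$ and $w$ are unknown.

Let $q(\cdot,y)$ be the inverse of $r(\cdot,y)$. By a change of variables, $(R,C,A)$ has joint density

$$f_{ja}(t)=\int\frac{w_{ja}}{\partial_ur}\big(q(t,y),y\big)\,dy,\qquad t\in[0,1].\tag{1}$$

It follows that

$$\theta=\int_0^1\Phi(f(t))\,dt,\qquad \Phi(f)=\Big(\sum_{j,a}f_{ja}\Big)\Big(\frac{f_{11}}{f_{10}+f_{11}}-\frac{f_{01}}{f_{00}+f_{01}}\Big).\tag{2}$$

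The vector $f$ takes values in a fixed compact box in $(0,\infty)^4$, where $\Phi$ is smooth. Its $C^\alpha$ norm is bounded. One derivative has been lost, because Eq. (1) involves the slope of risk.

### 2.2 A formal illustration

Let $X$ be uniform and put $z=x_2-\frac12$. Given $X=x$, let $C$ and $A$ be independent Bernoulli variables with mean $(1+z)/2$. This design, which we call $w^\circ$, belongs to $\mathcal W$. The policy ignores group membership but relies on a covariate that is correlated with it.

Put $\mathbf z=(1,z,z^2)$ and define

$$F^r(t)=(F_0,F_1,F_2)(t)=\int\mathbf z\,\partial_tq(t,y)\,dy.$$

Given $R=t$, the gap in decision rates is the conditional covariance of $A$ and $C$ divided by the conditional variance of $C$. This ratio is $(F_0F_2-F_1^2)/(F_0^2-F_1^2)$. Multiplying by the density $F_0$ of $R$ and integrating gives

$$\theta=\frac1{12}-J(r),\qquad J(r)=\int_0^1\Gamma(F^r)\,dt,\qquad\Gamma(F)=\frac{F_1^2(F_0-F_2)}{F_0^2-F_1^2}.\tag{3}$$

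Here $\frac1{12}$ is the raw disparity, and $J(r)$ is the part that risk explains. Since $|z|\le\frac12$, we have $J(r)\asymp\int F_1^2$.

If $r(x)=u$, then $J=0$ and the entire disparity is unjustified. But a small, rapid ripple in $r$ can sort people by $z$ into alternating narrow bands of risk, which explains part of the disparity. To estimate $\theta$, the analyst must determine how much sorting of this kind is present.

## 3 The Limits of Risk Adjustment

We measure difficulty by the minimax error

$$\mathcal E_n(\theta)=\inf_{\hat\theta}\ \sup_{r\in\mathcal R,\,w\in\mathcal W}\mathbb E|\hat\theta-\theta|,$$

and define $\mathcal E_n(\beta)$ in the same way. Five exponents arise:

$$\gamma_1=\frac12,\quad\gamma_2=\frac{4s}{4s+d},\quad\gamma_3=\frac{4\alpha}{4s+1},\quad\gamma_4=\frac{6\alpha}{4s+d},\quad\gamma_5=\frac{2s\alpha}{2s+d}.$$

We outline their sources here and give the full arguments in the appendices.

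1. **Sampling.** Even one unknown parameter produces error $n^{-\gamma_1}$.
2. **Dispersion.** Bumps in risk with width $1/\mu$, height $\mu^{-s}$, and random signs cannot be reliably detected when $\mu\approx n^{2/(4s+d)}$. They add variance $\mu^{-2s}=n^{-\gamma_2}$ to risk.
3. **Sorting.** A ripple with random signs in the $u$ direction alone cannot be reliably detected at frequency $\mu\approx n^{2/(4s+1)}$. It changes $\theta$ by its squared slope, $\mu^{-2\alpha}=n^{-\gamma_3}$.
4. **Resonance.** The bumps in the second construction can be placed in phase with a known ripple of the same frequency. Their variance is then multiplied by a curvature $\mu^{2-\alpha}$, giving $\mu^{-3\alpha}=n^{-\gamma_4}$.
5. **Alignment.** Risk can be learned locally only to within about $\delta=n^{-s/(2s+d)}$. Ripples of wavelength $\delta$ in different places reinforce or cancel according to whether their crests occur at the same level of risk. Even an analyst who is shown the ripples cannot tell which, and $\theta$ changes by $\delta^{2\alpha}=n^{-\gamma_5}$.

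To match these bounds, we proceed in three steps, using separate blocks of the data. First, we form preliminary estimates of $w$ and $r$. Second, we expand each wavelet coefficient of $f$ in powers of the error in risk, split each factor by frequency, and estimate without bias every resulting term that is too large to ignore. Finally, we insert independent estimates of $f$ into a quadratic expansion of Eq. (2). The key fact, Lemma B.2, is that the terms too large to ignore all have small enough variance.

Combining the two sides gives our main result.

**Theorem 3.1.** *In the model of Section 2.1, for every $s>1$ and $d\ge2$,*

$$\mathcal E_n(\theta)=n^{-\gamma+o(1)},\qquad\gamma=\min\{\gamma_1,\gamma_2,\gamma_3,\gamma_4,\gamma_5\},$$

*whereas*

$$\mathcal E_n(\beta)=n^{-\min\{\gamma_1,\gamma_2\}+o(1)}.$$

*Both lower bounds hold even if $w$ is known to equal $w^\circ$. They also bound from below the worst-case expected length of any confidence interval with 95% coverage throughout the model.*

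Our analysis builds on the theory of integral functionals. The exponents $\gamma_2$ and $\gamma_3$ are familiar from estimating the integrated square of a function and of its derivative (Bickel and Ritov, 1988; Birgé and Massart, 1995). Estimating higher-order terms with different resolutions for different factors is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999).

Our problem differs from those because the unknown function determines which individuals are compared with one another. This produces $\gamma_4$ and $\gamma_5$, which we have not seen in that literature. The last exponent also bears on a common assumption. Mammen et al. (2012) require the first-stage error to be smaller than the second-stage bandwidth, and Bonvini et al. (2024) explain why local methods need such a condition. For $\theta$, the bias at that bandwidth is $\delta^{2\alpha}$, and Theorem 3.1 shows that no method improves on it by a power of $n$.

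## 4 The Price of a Flexible Decision Model

The theorem identifies exactly when the non-parametric disparity is harder to estimate than its linear approximation.

**Corollary 4.1.** *In the model of Section 2.1, $\gamma=\frac12$ if and only if*

$$s\ge\max\Big\{\frac94,\ \frac{d+12}8,\ \frac d4\Big\}.\tag{4}$$

*The exponent for $\theta$ is strictly smaller than that for $\beta$ if and only if $s<3$ and Eq. (4) fails. In particular, the exponents agree for all $d\ge2$ if and only if $s\ge3$.*

*Proof.* The three conditions in Eq. (4) say that $\gamma_3$, $\gamma_4$, and $\gamma_2$ are at least $\frac12$. They imply $d\le8s-12\le4s^2-6s$, and hence $\gamma_5\ge\frac12$.

If $s\ge3$, then $\gamma_3\ge\gamma_1$ and $\gamma_5\ge\gamma_4\ge\gamma_2$, so the two exponents agree. If $s<3$, then $\gamma_4<\gamma_2$, so they agree only when $\gamma=\frac12$. This fails for large $d$. ∎

The following examples show that none of the five terms is redundant.

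| $s$ | $d$ | Exponent for $\beta$ | Exponent for $\theta$ | Binding obstacle |
|---|---|---|---|---|
| 3 | 8 | 1/2 | 1/2 | Sampling |
| 4 | 24 | 2/5 | 2/5 | Dispersion |
| 2 | 2 | 1/2 | 4/9 | Sorting |
| 5/2 | 10 | 1/2 | 9/20 | Resonance |
| 2 | 8 | 1/2 | 1/3 | Alignment |

## 5 Discussion

Jung et al. adopt a linear decision model for computational reasons. Our results show that this choice can also bring a statistical advantage. When risk has fewer than three derivatives, targeting the non-parametric disparity can require polynomially more data, even with no omitted variables. With three or more derivatives, it has no cost in the exponent.

Our analysis has several limitations. First, the lower bounds extend to any larger model, but the upper bounds use the smooth design and the slope and boundary conditions on risk. Second, we determine exponents only. We do not establish exact root-$n$ convergence or asymptotic normality, and our estimator requires knowing the constants of the model. Third, decision rates as functions of risk have only the $s-1$ derivatives that they inherit from $r$. Assuming that they are smoother, or monotone, defines a different problem whose rates may be faster. Finally, these are worst-case results, and they do not call into question the empirical findings of Jung et al.

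The examples also raise a question about the definition of disparate impact. In each of them, differences in risk too small to detect change how much of a disparity counts as justified. An audit could instead compare individuals at a stated resolution of risk. Which resolution should count is in part a question of law and policy.

## Appendix A. Lower Bounds

Throughout this appendix $w=w^\circ$ and $n$ is large. By Eq. (3), estimating $\theta$ is equivalent to estimating $J$. The constant $\kappa>0$ is small and fixed. Constants in $O(\cdot)$ are uniform for small $\kappa$, while those in $\gtrsim$ and $\asymp$ may depend on it.

### A.1 Preliminaries

The first two lemmas are standard (Tsybakov, 2009; Ingster and Suslina, 2003).

**Lemma A.1.** *Suppose two priors on $\mathcal R$ give data distributions within total variation distance $\frac12$. Suppose an estimand is at most $c$ under one prior and at least $c+\Delta$ under the other, each with probability at least $\frac78$. Then its minimax error is at least $\Delta/16$. The same bound holds for the worst-case expected length of a uniformly valid 95% interval.*

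*Proof.* The test that compares an estimate with $c+\Delta/2$ errs with probability at least $\frac14$ under one of the priors. Under that prior, the estimation error is at least $\Delta/2$ with probability at least $\frac18$.

Under the first prior, a valid interval meets $(-\infty,c]$ with probability at least $0.825$. It meets $[c+\Delta,\infty)$ with probability at least $0.325$. It therefore meets both with probability at least $0.15$. ∎

**Lemma A.2.** *Let $b_1,\dots,b_N$ be $O(\tau)$, with disjoint supports in $Q$ of volume $O(1/N)$. Suppose that $r$ and all the functions $r+\sum_c\xi_cb_c$, with $\xi_c=\pm1$, belong to $\mathcal R$. For independent uniform signs, the $\chi^2$ divergence of the mixture from the data distribution under $r$ is at most $\exp\{O(n^2\tau^4/N)\}-1$.*

*Proof.* On $Q$ we have $\frac14\le r\le\frac34$. Hence

$$v_c=\int\frac{(w_{01}+w_{11})\,b_c^2}{r(1-r)}\,dx=O(\tau^2/N).$$

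If $\xi'$ is an independent copy of $\xi$, then

$$1+\chi^2=\mathbb E\Big(1+\sum_c\xi_c\xi'_cv_c\Big)^n\le\prod_c\cosh(nv_c)\le\exp\Big(\frac{n^2}2\sum_cv_c^2\Big).\qquad∎$$

We use two elementary formulas. For any bounded vector-valued function $\varphi$,

$$\int\varphi(t)\cdot F^r(t)\,dt=\int\varphi(r(x))\cdot\mathbf z\,dx.\tag{5}$$

Next, suppose that $r=u+b$ on a line of fixed $y$, where $\partial_u^kb=O(\tau\mu^k)$ for $k\le2$ and $\tau\mu\to0$. Since $q-t=O(\tau)$,

$$\partial_tq(t,y)=\frac1{1+\partial_ub(q,y)}=1-\partial_ub(t,y)+O(\tau^2\mu^2).\tag{6}$$

**A reference ripple.** Choose a smooth function $\zeta(y)$, supported in $(\frac14,\frac12)\times(\frac14,\frac34)^{d-2}$, with $\int\zeta\,\mathbf z\,dy=(0,1,0)$. Choose a smooth $\chi\ge0$, supported in $(\frac14,\frac34)$ and equal to one on $[\frac38,\frac58]$. For $\nu\ge1$, define $r_\nu$ through its inverse:

$$q(t,y)=t+M(t)\zeta(y),\qquad M(t)=\kappa\nu^{-s}\chi(t)\sin\nu t.$$

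Since $\|M\|_{C^s}=O(\kappa)$, the inverse function theorem gives $\|r_\nu-u\|_{C^s}=O(\kappa)$. Moreover,

$$F^{r_\nu}=(1,M',\tfrac1{12}),\qquad M'(t)=\kappa\nu^{-\alpha}\cos\nu t\quad\text{on }[\tfrac38,\tfrac58].\tag{7}$$

**Cells.** For large $\mu$, a *cell* is a cube of side $1/\mu$, with center $x_c\in(2\pi/\mu)\mathbb Z^d$, contained in

$$[\tfrac38,\tfrac58]\times[\tfrac58,\tfrac34]\times[\tfrac14,\tfrac34]^{d-2}.$$

There are $N\asymp\mu^d$ cells, and $z\ge\frac18$ on each. On every line of fixed $y$ that meets a cell, $r_\nu=u$. Changes inside cells and the reference ripple therefore contribute additively to $F$.

Every risk function below differs from $u$ by a function supported in $Q$ with $C^s$ norm $O(\kappa)$. It thus belongs to $\mathcal R$ when $\kappa$ is small.

### A.2 Sampling and sorting

**Lemma A.3.** *We have $\mathcal E_n(\theta)\gtrsim n^{-\gamma_1}$ and $\mathcal E_n(\theta)\gtrsim n^{-\gamma_3}$.*

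*Proof.* By Eq. (7),

$$J(r_1)=\frac{11}{12}\int\frac{M'^2}{1-M'^2}\,dt.$$

Replacing $\kappa$ by $\kappa(1+n^{-1/2})$ raises this by $\gtrsim n^{-1/2}$. It changes risk by $O(\kappa n^{-1/2})$, so the $\chi^2$ divergence is at most $e^{O(\kappa^2)}-1$. Lemma A.1 gives the first bound.

For the second, let $\mu=n^{2/(4s+1)}$ and $\tau=\kappa\mu^{-s}$. Take $N\asymp\mu$ points $u_c\in[\frac38,\frac58]$ with spacing $1/\mu$, and a smooth nonzero $B$ supported in $(-\frac12,\frac12)$. Compare the risk function $u$, for which $J=0$, with

$$r=u+\tau\zeta(y)\sum_c\xi_cB(\mu(u-u_c)).$$

By Eq. (6),

$$F_1(t)=-\tau\mu\sum_c\xi_cB'(\mu(t-u_c))+O(\tau^2\mu^2).$$

Thus $J(r)\gtrsim\mu^{-2\alpha}=n^{-\gamma_3}$ for all signs. Since $n^2\tau^4/N=O(\kappa^4)$, Lemmas A.1 and A.2 apply. ∎

### A.3 Dispersion and resonance

**Lemma A.4.** *Let $d\ge3$. Then $\mathcal E_n(\theta)\gtrsim n^{-\gamma_4}$. If also $s>2$, then $\mathcal E_n(\theta)\gtrsim n^{-\gamma_2}$.*

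*Proof.* Let $\mu=n^{2/(4s+d)}$, $\tau=\kappa\mu^{-s}$, and $\nu\in\{1,\mu\}$. Take a smooth nonzero $B$, supported in $(-\frac12,\frac12)^d$ and odd in its third coordinate. Compare $r_\nu$ with $r_\nu+b$, where

$$b(x)=\tau\sum_c\xi_cB(\mu(x-x_c)).$$

Again $n^2\tau^4/N=O(\kappa^4)$, so Lemma A.2 makes the data distributions close.

The vector $\mathbf z$ does not depend on $x_3$, so the linear term of Eq. (6) integrates to zero. Hence $F^{r_\nu+b}-F^{r_\nu}=O(\mu^{-2\alpha})$ uniformly. Expanding $\Gamma$ and using Eq. (5),

$$J(r_\nu+b)-J(r_\nu)=\int\big[\Psi(u+b,z)-\Psi(u,z)\big]dx+O(\mu^{-4\alpha}),\tag{8}$$

where $\Psi(t,z)=\nabla\Gamma(1,M'(t),\frac1{12})\cdot\mathbf z$.

By Eq. (3), $\Psi$ equals $\frac{11}6zM'$ plus $M'^2$ times a smooth function of $(M',z)$. For $t\in[\frac38,\frac58]$, it follows that

$$\partial_t^2\Psi=-\tfrac{11}6z\kappa\nu^{2-\alpha}\cos\nu t+O(\kappa^2\nu^{2-2\alpha}),\qquad\partial_t^3\Psi=O(\kappa\nu^{3-\alpha}).$$

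On every cell, $z\ge\frac18$ and $\cos\nu u\ge\frac12$, for both choices of $\nu$. For small $\kappa$ we therefore have $-\partial_t^2\Psi\gtrsim\nu^{2-\alpha}$ there.

Now expand the integrand of Eq. (8) in $b$. The linear term vanishes by oddness. The cubic remainder is negligible beside the quadratic term, because $\nu\tau\to0$ and $\int b^2\asymp\tau^2$. Thus, for some constant $c_0>0$ and all signs,

$$J(r_\nu)-J(r_\nu+b)\ge c_0\,\nu^{2-\alpha}\mu^{-2s}-O(\mu^{-4\alpha}).$$

For $\nu=\mu$, the right side is $\gtrsim\mu^{-3\alpha}=n^{-\gamma_4}$. For $\nu=1$ and $s>2$, it is $\gtrsim\mu^{-2s}=n^{-\gamma_2}$. Lemma A.1 completes the proof. ∎

### A.4 Alignment

**Lemma A.5.** *If $d>4\alpha^2$, then $\mathcal E_n(\theta)\gtrsim n^{-(1+\eta)\gamma_5}$ for every fixed $\eta>0$.*

*Proof.* Fix an integer $K>2(1+\eta)/\eta$, and put

$$\mu=n^{(1+\eta)/(2s+d)},\qquad\tau=\kappa\mu^{-s},\qquad\nu=\pi K/\tau\asymp\mu^s.$$

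Take a smooth $B$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Take a smooth nonzero $\tilde B\ge0$ supported in $(-\frac14,\frac14)^d$. Write $B_c(x)=B(\mu(x-x_c))$, and define $\tilde B_c$ likewise.

Draw independent $I_c\sim\mathrm{Binomial}(K,\frac12)$. The two priors are the laws of $r^\pm=r_\nu+b\pm\omega$, where

$$b=\sum_c\frac{\pi I_c}\nu B_c,\qquad\omega=\kappa\nu^{-s}\sin(\nu u)\sum_c(-1)^{I_c}\tilde B_c.$$

The function $b$ shifts risk in each cell by a whole number of half wavelengths. The sign of the ripple $\omega$ compensates for that shift.

**The data distributions are close.** Reveal the ripple signs $\pm(-1)^{I_c}$, which are independent and uniform under both priors. Condition on these signs and on all the $(X_i,C_i,A_i)$. Outcomes outside the cells have the same law under both priors, and outcomes in different cells are independent.

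Within a cell, the priors condition $I_c$ on opposite parities. These two conditional laws have equal moments of every order $k<K$, since $\sum_i(-1)^i\binom Kii^k=0$.

Suppose cell $c$ contains $N_c$ observed outcomes. Let $p_i\in[\frac14,\frac34]$ be their success probabilities with the shift $b$ removed, and put $Z_i=(W_i-p_i)/(p_i(1-p_i))$. Under those probabilities the $Z_i$ are independent, with mean zero and variance at most 6. Restoring the shift gives the likelihood ratio

$$\prod_i\big(1+(I_c/K)\,\tau B_c(X_i)Z_i\big).$$

Expand this product and average over $I_c$. Distinct products of the $Z_i$ are orthogonal, and the terms of degree below $K$ agree under the two priors. The squared total variation distance within the cell is therefore at most

$$\sum_{k\ge K}\binom{N_c}k(6\tau^2)^k.$$

We have $\mathbb E\binom{N_c}k\le(n\mu^{-d})^k/k!$ and $n\mu^{-d}\tau^2=\kappa^2n^{-\eta}$. Applying Jensen's inequality and summing over cells bounds the overall distance by $O(\mu^dn^{-\eta K/2})$, which tends to zero.

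**The disparities differ.** Fix the $I_c$, and let $F^\ast=F^{u+b}$. Rescaling each cell to unit size shows that the $k$-th derivative of $F^\ast-(1,0,\frac1{12})$ is $O(\mu^{k-\alpha})$ for every $k\ge0$. By additivity,

$$F^{r^\pm}=F^\ast+(0,M',0)+\Delta^\pm,\qquad\Delta^\pm=F^{u+b\pm\omega}-F^\ast.$$

On the image of the support of $\tilde B_c$, we have $q=t-\pi I_c/\nu+O(\nu^{-s})$. There $(-1)^{I_c}\cos\nu q=\cos\nu t+o(1)$ and $\partial_tq=1/(1\pm\partial_u\omega(q,y))$. Elsewhere $\omega$ does not change $q$. Since $\mu/\nu\to0$, we obtain, uniformly in $t$ and the $I_c$,

$$\Delta^\pm=O(\nu^{-\alpha}),\qquad\Delta_1^\pm(t)=\mp\kappa\nu^{-\alpha}\,\Omega(t)\cos\nu t+o(\nu^{-\alpha}),$$

where $\Omega(t)=\sum_c\int z\tilde B_c(t,y)\,dy$. The function $\Omega$ is supported in $[\frac38,\frac58]$, with $\int\Omega\gtrsim1$ and $\Omega'=O(\mu)$.

Because $F^\ast\to(1,0,\frac1{12})$ uniformly, expanding $\Gamma$ around $F^\ast$ gives

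$$J(r^\pm)=J(u+b)+\int\nabla\Gamma(F^\ast)\cdot\big[(0,M',0)+\Delta^\pm\big]+\frac{11}{12}\int(M'+\Delta_1^\pm)^2+o(\nu^{-2\alpha}).$$

We claim that the term linear in $\Delta^\pm$ is negligible. By Eq. (5), it equals

$$\int\big[\Psi(u+b\pm\omega,z)-\Psi(u+b,z)\big]dx,$$

where now $\Psi(t,z)=\nabla\Gamma(F^\ast(t))\cdot\mathbf z$ and $\partial_t^k\Psi=O(\mu^k)$. In the first-order term, integrating $\sin\nu u$ by parts $k$ times gives the bound $O(\nu^{-s}\mu(\mu/\nu)^k)$. This is $o(\nu^{-2\alpha})$ for large fixed $k$. The second-order remainder is $O(\mu^2\nu^{-2s})=o(\nu^{-2\alpha})$, proving the claim.

Subtracting the two expansions,

$$J(r^-)-J(r^+)=\frac{11}3\kappa^2\nu^{-2\alpha}\int\Omega(t)\cos^2\nu t\,dt+o(\nu^{-2\alpha})\gtrsim\nu^{-2\alpha},$$

since $\int\Omega\cos2\nu t\,dt=O(\mu/\nu)$. The bound is uniform in the $I_c$, so it also holds for the difference of the prior means.

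**The disparities concentrate.** Changing one $I_c$ changes $\partial_tq$ by $O(\mu^{-\alpha})$ on one cell. It thus changes $F$ by $O(\mu^{-\alpha-d})$ in $L_1$. Along the segment between the two values of $F$, we have $\nabla\Gamma=O(|F_1|)=O(\mu^{-\alpha})$. Hence $J$ changes by $O(\mu^{-2\alpha-d})$.

By the Efron–Stein inequality, $J(r^\pm)$ has standard deviation $O(\mu^{-2\alpha-d/2})$. The gap between the means is at least of order $\nu^{-2\alpha}\asymp\mu^{-2\alpha-2\alpha^2}$, which dominates when $d>4\alpha^2$. Chebyshev's inequality and Lemma A.1 now give $\mathcal E_n(\theta)\gtrsim\nu^{-2\alpha}\asymp n^{-(1+\eta)\gamma_5}$. ∎

### A.5 Combining the bounds

If $\gamma$ equals $\gamma_1$ or $\gamma_3$, use Lemma A.3. Otherwise $\gamma<\min(\gamma_1,\gamma_3)$, and there are two cases.

Suppose $\gamma$ equals $\gamma_2$ or $\gamma_4$. Then $d\ge3$, because $d=2$ gives $\gamma_2>\gamma_1$ and $\gamma_4>\gamma_3$. If $\gamma=\gamma_2$, then $\gamma_2\le\gamma_4$ also forces $s\ge3$. So Lemma A.4 applies.

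Suppose instead that $\gamma=\gamma_5$. The inequalities $\gamma_5<\gamma_1$ and $\gamma_5<\gamma_3$ read

$$d>4\alpha^2+2\alpha-2,\qquad d>2\alpha^2+\tfrac52\alpha+\tfrac12.$$

The first gives $d>4\alpha^2$ when $\alpha\ge1$, and the second does when $\alpha\le1$. So Lemma A.5 applies. This proves the lower bound for $\theta$ in Theorem 3.1.

## Appendix B. A Matching Estimator

In this appendix $\lesssim$ hides a constant times a fixed power of $\log n$, while $O(\cdot)$ hides only a constant. All bounds are uniform over the model, for large $n$.

Fix $0<\gamma'<\gamma$, and put

$$\epsilon=n^{-\gamma'},\qquad\ell=\frac{\gamma'}{2\alpha},\qquad\Lambda=n^\ell,\qquad\mu_0=n^{1/(2s+d)},\qquad\delta=\mu_0^{-s}.$$

Then $\Lambda^{-2\alpha}=\epsilon$ and $\delta^2=\mu_0^d/n$. The five inequalities $\gamma'<\gamma_i$ become

$$\gamma'<\frac12,\quad\gamma'<\frac{4s}{4s+d},\quad\ell<\frac2{4s+1},\quad\ell<\frac3{4s+d},\quad\ell<\frac s{2s+d}.\tag{9}$$

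It suffices to construct an estimator with expected error $\lesssim\epsilon$. We split the sample into a fixed number of blocks, each of size $\asymp n$.

### B.1 Preliminary estimates

We use the standard fact that a density on the cube with bounded $C^k$ norm can be estimated with uniform error $O((\log n/n)^{k/(2k+d)})$, with probability at least $1-1/n$ (Giné and Nickl, 2016, Chapter 5). Apply this to the first block, and choose a nearly closest $\hat w\in\mathcal W$. By interpolation,

$$\|\nabla(\hat w-w)\|_\infty=O(\|\hat w-w\|_\infty^{1-1/k}).$$

For any fixed $\eta>0$, taking $k$ large therefore gives $\|\hat w-w\|_{C^1}\le n^{-1/2+\eta}$. We take $\eta$ small enough that this is at most $\min(\epsilon,\delta)$. Write $g=w_{01}+w_{11}$, and define $\hat g$ likewise.

Let $H$ be a smooth, compactly supported kernel on $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $H_\mu(x)=\mu^dH(\mu x)$. On the second block, average

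$$A(W-U)H_{\mu_0}(x-X)/\hat g(X),$$

where $U$ is the first coordinate of $X$. The mean of this average is $H_{\mu_0}*(\rho g/\hat g)=\rho+O(\delta)$. By Bernstein's inequality and a union bound over a fine grid, its uniform error is $\lesssim\delta$ with probability at least $1-1/n$.

Choose a nearly closest $\tilde\rho$ with $u+\tilde\rho\in\mathcal R$, and set $\hat r=u+H_{\mu_0}*\tilde\rho$. Then

$$\|\hat r-r\|_\infty\lesssim\delta,\quad\|\hat r-u\|_{C^s}=O(1),\quad\partial_u\hat r\ge\tfrac13,\quad\partial_u^{k+1}\hat r=O(\mu_0^k)\quad(k\ge0).\tag{10}$$

We condition on the first two blocks and on these events. Our final estimate is clipped to $[-1,1]$, so their failure costs only $O(1/n)$.

For a fresh observation, put $Y=A(W-\hat r(X))/\hat g(X)$. This variable is bounded, and

$$\mathbb E[Y\varphi(X)]=\int h\varphi\,dx,\qquad h=(r-\hat r)g/\hat g.\tag{11}$$

Here $\|h\|_\infty\lesssim\delta$ and $\|h\|_{C^s}=O(1)$. The support of $h$ lies within distance $O(1/\mu_0)$ of $Q$.

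We next remove the unknown design from the problem. Consider two pairs $(r,w)$ and $(r',w')$ as in the model, but with any fixed bound on the $C^s$ norms and slopes at least $\frac13$. Their inverses differ by $O(\|r-r'\|_\infty)$, so Eq. (1) gives

$$\|f-f'\|_\infty=O\Big(\|w-w'\|_\infty+\|\partial_u(r-r')\|_\infty+\|r-r'\|_\infty^{\min(\alpha,1)}\Big).\tag{12}$$

This remains true when $Q$ is enlarged to $[\frac15,\frac45]^d$.

Take $w'=\hat w$ and $r'=\hat r+h$. Then $r'-r=(r-\hat r)(g/\hat g-1)$ is $\lesssim\delta\min(\epsilon,\delta)$, and its $u$-derivative is $O(\epsilon)$. Since $\delta^{2\alpha}\le\epsilon$, Eqs. (2) and (12) show that the two disparities differ by $\lesssim\epsilon$.

We may thus take $(\hat r+h,\hat w)$ as the target. From now on we write $w$ for the known function $\hat w$. We write $f$ and $\bar f$ for the densities in Eq. (1) associated with $\hat r+h$ and $\hat r$, respectively. We use only Eq. (11), the boundedness of $Y$, and the boundedness of the density of $X$.

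### B.2 Expanding the density of risk

Let $\mu$ range over $\mu_0,2\mu_0,4\mu_0,\dots$, stopping at the first value above $n^2$. Put $G_{\mu_0}=H_{\mu_0}$, and $G_\mu=H_\mu-H_{\mu/2}$ otherwise. Let $h_\mu=G_\mu*h$. The bounds on $h$ and the vanishing moments give

$$|\partial_u^kh_\mu|\lesssim\mu^{k-s}\quad(k\ge0),\qquad\Big\|h-\sum_\mu h_\mu\Big\|_\infty=O(n^{-2}).\tag{13}$$

Let $\hat h_\mu(x)$ be the average of $YG_\mu(x-X)$ over a fresh block. It is unbiased for $h_\mu(x)$, and

$$\mathbb E\,\hat h_\mu(x)^2\lesssim\mu^d/n,\qquad\operatorname{Var}\int\varphi\hat h_\mu=O(\|\varphi\|_2^2/n).\tag{14}$$

The first bound uses $\mu^{-2s}\le\mu^d/n$. The second is Young's convolution inequality.

By Eq. (9), we can fix $K$ with $(\Lambda\delta)^K\le n^{-2}$. Take a compactly supported orthonormal wavelet basis of $L_2(\mathbb R)$, with $K+1$ continuous derivatives and at least $\lceil s\rceil$ vanishing moments (Daubechies, 1992). Index it as $\psi_{\lambda i}$ by dyadic frequency $\lambda\ge\lambda_0$, including the scaling functions at level $\lambda_0$.

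The difference $f-\bar f$ is supported in $[\frac15,\frac45]$. At each level we retain only the $O(\lambda)$ basis functions whose supports meet this interval. We choose the constant $\lambda_0$ large enough that they are supported in $(0,1)$.

Vectors are treated coordinate by coordinate below. For $\lambda\le\Lambda$, Taylor's theorem and Eq. (13) give

$$\langle f-\bar f,\psi_{\lambda i}\rangle=\int\big[\psi_{\lambda i}(\hat r+h)-\psi_{\lambda i}(\hat r)\big]w\,dx=\sum_{k=1}^K\frac1{k!}\sum_{\mu_1,\dots,\mu_k}T_{\lambda i}(\mu_1,\dots,\mu_k)+\mathrm{Rem},\tag{15}$$

where

$$T_{\lambda i}(\mu_1,\dots,\mu_k)=\int\psi^{(k)}_{\lambda i}(\hat r)\,w\prod_{l=1}^kh_{\mu_l}\,dx$$

and $|\mathrm{Rem}|\lesssim\lambda^{3/2}n^{-2}\le\epsilon\lambda^{-1/2}$. The number of terms is at most a power of $\log n$.

Define the unbiased estimate $\hat T_{\lambda i}$ by replacing each $h_{\mu_l}$ with $\hat h_{\mu_l}$, using a different block for each $l$. For a given term, put

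$$\mu_\ast=\max_l\mu_l,\qquad P=\frac{\mu_1\cdots\mu_k}{\mu_\ast},\qquad S=\frac{\lambda^k}{P^s\max(\lambda,\mu_\ast)^s},\qquad\sigma=\lambda^kn^{-k/2}P^{d/2}.$$

The next lemma shows that $S$ controls the size of the term and $\sigma$ controls the noise in its estimate.

**Lemma B.1.** *We have $|T_{\lambda i}|\lesssim\lambda^{-1/2}S$. For all real numbers $c_i$,*

$$\operatorname{Var}\Big(\sum_ic_i\hat T_{\lambda i}\Big)\lesssim\sigma^2\sum_ic_i^2.$$

*Proof.* The set on which $\hat r$ lies in the support of $\psi_{\lambda i}$ has volume $O(1/\lambda)$. Hence

$$|T_{\lambda i}|\lesssim\lambda^{k-1/2}(P\mu_\ast)^{-s},$$

which proves the first claim if $\lambda\le\mu_\ast$.

If $\lambda>\mu_\ast$, then $\psi_{\lambda i}$ is a wavelet, so $\psi^{(k)}_{\lambda i}$ has a compactly supported antiderivative of order $\lceil s\rceil$. Integrate by parts in $u$ that many times. Each step gains a factor $1/\lambda$ and applies the operator $\varphi\mapsto-\partial_u(\varphi/\partial_u\hat r)$ to the remaining factors. By Eqs. (10) and (13), each application costs at most a factor $\lesssim\mu_\ast$. There are no boundary terms, since the $h_\mu$ vanish near the boundary. The bound thus improves by $(\mu_\ast/\lambda)^{\lceil s\rceil}\le(\mu_\ast/\lambda)^s$, as required.

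For the variance, put $\varphi=w\sum_ic_i\psi^{(k)}_{\lambda i}(\hat r)$. The supports have bounded overlap, so $\|\varphi\|_2^2=O(\lambda^{2k}\sum_ic_i^2)$. Relabel the factors so that $\mu_1=\mu_\ast$, and write

$$\prod_l\hat h_{\mu_l}-\prod_lh_{\mu_l}=\sum_{m=1}^k\Big(\prod_{l<m}h_{\mu_l}\Big)(\hat h_{\mu_m}-h_{\mu_m})\Big(\prod_{l>m}\hat h_{\mu_l}\Big).$$

Integrate the $m$-th summand against $\varphi$ and condition on the later blocks. By Eq. (14), its second moment is

$$\lesssim\frac{\|\varphi\|_2^2}n\,\delta^{2(m-1)}\prod_{l>m}\frac{\mu_l^d}n\le\|\varphi\|_2^2\,n^{-k}P^d,$$

because $\delta^2\le\mu_l^d/n$ for every $l$. ∎

We *keep* a term if $S>\epsilon\lambda^\alpha$, and otherwise replace it by zero. The following lemma uses all five inequalities in Eq. (9).

**Lemma B.2.** *For $1\le\lambda\le\Lambda$, every kept term satisfies*

$$\sigma\le\sigma_\lambda:=\min\big(\epsilon\lambda^\alpha,\ \epsilon^{1/2}\lambda^{-1/4}\big).$$

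*Proof.* Write $\lambda=n^p$, with $0\le p\le\ell$. The target

$$\log_n\sigma_\lambda=\min(\alpha p-\gamma',\ -\gamma'/2-p/4)$$

is concave in $p$. It equals $-\gamma'$ at $p=0$ and $-(\alpha+\frac14)\ell$ at $p=\ell$.

If $k=1$, then $\log_n\sigma=p-\frac12$. The first and third inequalities of Eq. (9) give the claim at the two endpoints, and hence throughout.

Let $k\ge2$, and write $P=n^{(k-1)v}$. Since $\mu_\ast\ge n^v$, a kept term has

$$v<v(p):=\min\Big\{\frac{\gamma'+(k-\alpha)p}{sk},\ \frac{\gamma'+(k-\alpha-s)p}{s(k-1)}\Big\}.$$

Both expressions equal $p_\ast$ at $p=p_\ast:=2\ell/(k+1)$. Therefore

$$\log_n\sigma\le V(p):=kp-\frac k2+\frac{d(k-1)}2v(p),$$

and $V$ is affine on each of $[0,p_\ast]$ and $[p_\ast,\ell]$. It suffices to check three points.

*Case $p=0$.* We have $v(0)\le\gamma'/(sk)$ and $2sk+d(k-1)\le(4s+d)k^2/4$. The second inequality of Eq. (9) gives

$$V(0)+\gamma'\le\frac{\gamma'\,(2sk+d(k-1))}{2sk}-\frac k2\le0.$$

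*Case $p=p_\ast$.* Put $\bar s=\max(s,\frac32)$. Then $\ell\le3/(4\bar s+d)$. This is the fourth inequality of Eq. (9) if $s\ge\frac32$, and it follows from the fifth otherwise. For integers $k\ge2$ we have $k+1\ge3$ and $(k-2)(k-3)\ge0$, so

$$2\bar sk+d(k-1)\le(4\bar s+d)\,k(k+1)/6.$$

Consequently $p_\ast(2\bar sk+d(k-1))\le k$, which gives $V(p_\ast)\le-(\bar s-1)kp_\ast$. Since $\gamma'=\alpha(k+1)p_\ast$, the target is

$$-p_\ast\max\{\alpha k,\ \alpha(k+1)/2+1/4\}.$$

Both entries of the maximum are at most $(\bar s-1)k$, because $\bar s-1\ge\max(\alpha,\frac12)$ and $k\ge2$.

*Case $p=\ell$.* We have $v(\ell)\le\ell/s$. By the fifth inequality of Eq. (9),

$$V(\ell)\le\ell-\frac12+(k-1)\Big(\ell+\frac{d\ell}{2s}-\frac12\Big)\le\ell-\frac12.$$

This was bounded in the case $k=1$. ∎

### B.3 Controlling the error in the disparity

Estimate each coefficient with $\lambda\le\Lambda$ by summing $\hat T_{\lambda i}/k!$ over the kept terms. Add the resulting wavelet series to $\bar f$, and call the result $\hat f$.

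**Lemma B.3.** *Let $e$ be a coordinate of $\hat f-f$, and let $e'$ be any coordinate of an independent copy. For deterministic $\varphi$ on $[0,1]$:*

1. $\mathbb E|\int\varphi e|\lesssim\epsilon\|\varphi\|_{C^\alpha}$;
2. $\mathbb E|\int\varphi e|\lesssim\epsilon^{1/2}\|\varphi\|_2$;
3. $\mathbb E|\int\varphi ee'|\lesssim\epsilon\|\varphi\|_\infty$.

*Moreover, there is an estimate $\tilde f$, with values in a fixed compact box in $(0,\infty)^4$, such that $\mathbb E\int|\tilde f-f|^3\lesssim\epsilon$.*

*Proof.* Write $e=\bar e+\sum_{\lambda\le\Lambda}e_\lambda$, where $\bar e=\mathbb Ee$ and $e_\lambda$ is the centered error at level $\lambda$.

For $\lambda\le\Lambda$, the coefficients of $\bar e$ are $\lesssim\epsilon\lambda^{\alpha-1/2}$, by Lemma B.1 and the rule for dropping terms. For $\lambda>\Lambda$ they are $O(\lambda^{-\alpha-1/2})$, because $f-\bar f$ has bounded $C^\alpha$ norm. Hence

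$$\|\bar e\|_\infty\lesssim\epsilon\Lambda^\alpha+\Lambda^{-\alpha}=2\epsilon^{1/2}.$$

By Lemmas B.1 and B.2,

$$\mathbb E\langle e_\lambda,\varphi\rangle^2\lesssim\sigma_\lambda^2\sum_i\langle\varphi,\psi_{\lambda i}\rangle^2,\qquad\mathbb E\,e_\lambda(t)^2\lesssim\lambda\sigma_\lambda^2.\tag{16}$$

For the first claim, let $\|\varphi\|_{C^\alpha}\le1$, so that $\langle\varphi,\psi_{\lambda i}\rangle=O(\lambda^{-\alpha-1/2})$. Each level up to $\Lambda$ contributes bias $\lesssim\epsilon$ and standard deviation $\lesssim\lambda^{-\alpha}\sigma_\lambda\le\epsilon$. The higher levels contribute $O(\Lambda^{-2\alpha})$ in total.

The second claim follows from the bound on $\bar e$, Eq. (16), and $\sigma_\lambda\le\epsilon^{1/2}$.

For the third, let $\|\varphi\|_\infty\le1$. The same bounds show that terms involving a bias are $\lesssim\epsilon$. For $\lambda\le\lambda'$, conditioning on $e_\lambda$ gives

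$$\mathbb E\Big(\int\varphi e_\lambda e'_{\lambda'}\Big)^2\lesssim\lambda\sigma_\lambda^2\sigma_{\lambda'}^2\le\epsilon^2(\lambda/\lambda')^{1/2}\le\epsilon^2.$$

The case $\lambda>\lambda'$ is symmetric.

It remains to construct $\tilde f$. If $s\le\frac32$, take $\tilde f=\bar f$. Interpolation gives $\|\partial_uh\|_\infty\lesssim\mu_0^{-\alpha}$, so Eq. (12) yields

$$\|\bar f-f\|_\infty^3\lesssim\mu_0^{-3\alpha}\le n^{-\gamma_5}\le\epsilon.$$

If $s>\frac32$, truncate the series for $\hat f$ at frequency $\Lambda^{2/3}$. At every $t$, the root mean squared error is then

$$\lesssim\epsilon^{1/2}+\Lambda^{-2\alpha/3}+\epsilon^{1/2}\Lambda^{1/6}\lesssim\epsilon^{1/3},$$

since $\Lambda\le1/\epsilon$. Take the pointwise median of three independent copies. By Chebyshev's inequality, its error exceeds $v$ times the root mean squared error with probability at most $3v^{-4}$. Its third absolute moment is thus $\lesssim\epsilon$. Clipping to a box that contains all possible values of $f$ gives $\tilde f$. ∎

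Finally, compute $\tilde f$ and two copies $\hat f,\hat f'$ on separate blocks. Our estimator is

$$\hat\theta=\int_0^1\Big[\Phi(\tilde f)+\nabla\Phi(\tilde f)\cdot\Big(\frac{\hat f+\hat f'}2-\tilde f\Big)+\frac12(\hat f-\tilde f)^\top\nabla^2\Phi(\tilde f)(\hat f'-\tilde f)\Big]dt,$$

clipped to $[-1,1]$. Put $e=\hat f-f$ and $e'=\hat f'-f$. By Taylor's theorem, the integrand equals

$$\Phi(f)+O(|\tilde f-f|^3)+\big(\nabla\Phi(f)+D\big)\cdot\frac{e+e'}2+\frac12e^\top\nabla^2\Phi(\tilde f)e',$$

where $D=O(|\tilde f-f|^2)$ is independent of $(e,e')$.

We bound the expected absolute integral of each error term using Lemma B.3.

- The cubic term contributes $\lesssim\epsilon$, by the choice of $\tilde f$.
- The function $\nabla\Phi(f)$ has bounded $C^\alpha$ norm, so its term contributes $\lesssim\epsilon$ by the first claim.
- Since $\tilde f-f$ is bounded, $\mathbb E\|D\|_2^2\lesssim\epsilon$. Its term contributes $\lesssim\epsilon$ by the second claim.
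- The last term contributes $\lesssim\epsilon$ by the third claim, applied conditionally on $\tilde f$.

Thus $\mathbb E|\hat\theta-\theta|\lesssim n^{-\gamma'}$. As $\gamma'<\gamma$ was arbitrary, this proves the upper bound for $\theta$ in Theorem 3.1.

## Appendix C. The Linear Coefficient

**Upper bound.** The coefficient $\beta$ is a rational function of the moments $\int r^kw_{ja}$, for $k=0,1,2$. Both groups have probability bounded below. The density of risk within each group is bounded above, so its variance is bounded below. Hence $\beta$ is a Lipschitz function of these moments on the closure of their attainable set. It suffices to estimate the moments and project onto that set.

The reduction in Appendix B.1 changes the moments by $O(n^{-1/2+\eta})$, with $\eta$ arbitrarily small. Expand them in powers of $h$. By Eqs. (13) and (14), the linear terms can be estimated with error $n^{-1/2}$, up to logarithms.

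For $\int wh^2$, estimate $\int wh_{\mu_1}h_{\mu_2}$ from two independent blocks whenever $P=\min(\mu_1,\mu_2)\le n^{2/(4s+d)}$, and drop the other terms. Up to logarithms, each dropped term is at most $P^{-2s}\le n^{-\gamma_2}$. By the variance calculation in Lemma B.1, each kept term has standard deviation at most $P^{d/2}/n\le n^{-\gamma_2}$, again up to logarithms. This gives the upper bound.

**Lower bound.** Under $w^\circ$, put $m=\int zr\,dx$. The gap in mean risk between the groups is $2m$. The average within-group covariance of $A$ and $R$ is $\frac{11}{24}m$, and the average within-group variance of $R$ is $\operatorname{Var}(R)-m^2$. Therefore

$$\beta=\frac1{12}-\frac{11}{12}\cdot\frac{m^2}{\operatorname{Var}(R)-m^2}.$$

For the reference risk $r_1$, Eq. (7) gives $\operatorname{Var}(R)=\frac1{12}$ and $m=-\int M\ne0$. The first pair of risk functions in Lemma A.3 thus separates $\beta$ by order $n^{-1/2}$.

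If $\gamma_2<\frac12$, then $d>4$, and we can use the bumps of Lemma A.4 with $\nu=1$. By oddness, they leave $m$ and $\mathbb ER$ unchanged, and they raise $\operatorname{Var}(R)$ by $\int b^2\asymp n^{-\gamma_2}$. They therefore separate $\beta$ by that order. Lemma A.1 completes the proof of Theorem 3.1. ∎
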